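# Iterated Logarithms in the Accuracy of Stable Shift-Invariant Bases Assembled From Hyperbolic Tangents

Claude

*Autonomous unpublished manuscript*

## Abstract

Local bases formed from neural network transfer functions reduce training to a linear problem. However, the hyperbolic tangent bases of Meade and Zeldin reach high-order accuracy only as their condition number becomes unbounded. This paper determines the accuracy that is compatible with a bounded condition number. The bases considered are the shifts, at spacing $1/N$ on the real line, of one linear combination of $m$ hyperbolic tangents. All weights are unrestricted and may depend on $N$. Fix $\alpha>1$, $m\ge\lceil\alpha\rceil+3$, and any bound greater than one on the condition number. It is shown that the smallest worst-case $L^2$ error on the unit ball of $H^\alpha(\mathbf R)$ has the exact order $N^{-\alpha}(\ln_kN)^{\alpha-1}$, where $\ln_k$ is the $k$-fold iterated logarithm and $k=\lfloor (m-2)/(\lceil\alpha\rceil+1)\rfloor$. Thus no fixed number of neurons gives such a basis both uniform stability and the optimal rate $N^{-\alpha}$. The number required is asymptotic to $(\lceil\alpha\rceil+1)\ln^*N$, where $\ln^*N$ counts the logarithms needed to reduce $N$ to at most one.

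## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_j,\ c_j,\ t_j$ | width, coefficient and center of a neuron |
| $E(\varphi,N)$ | worst-case error on the unit ball of $H^\alpha(\mathbf R)$ |
| $\exp_k,\ \ln_k$ | $k$-fold iterates of $\exp$ and $\ln$ |
| $\hat f(\omega)$ | $\int f(x)e^{-ix\omega}dx$ |
| $g(u)$ | $u/\sinh u$, with $g(0)=1$ |
| $\ln^*x$ | least integer $k\ge0$ with $x\le\exp_k(1)$ |
| $m$ | number of neurons in one basis function |
| $N$ | number of basis functions per unit length |
| $s$ | $\lceil\alpha\rceil$ |
| $\kappa(\varphi)$ | ratio of the upper to the lower Riesz bound |

## 1. Introduction

When the hidden parameters of a feed-forward network are prescribed, its output weights can be found by least squares. The resulting basis should be accurate, well conditioned, and assembled from few neurons.

Meade and Zeldin [1] studied these requirements for the shifts of a difference of two sigmoids. Their first method rescales a fixed bell-shaped function, and for the hyperbolic tangent it gives first-order convergence. Their second method widens the bell relative to the grid. In one dimension, Eqs. (41) and (42) of [1] then bound the error on $H^\alpha$ by $CN^{-\alpha}(\ln N)^\alpha$; their Eq. (43) records the logarithm to the first power. The condition number, however, grows at least as a power of $N$.

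Widening a generator to suppress its saturation error is an established device, studied by Beatson and Light [2], de Boor and Ron [3], and Maz'ya and Schmidt [4]. Schaback [5] formulated the conflict between accuracy and conditioning for radial basis interpolation. Without a bound on the condition number, smooth networks attain the optimal linear rate on bounded domains. This was shown by Mhaskar [6], and with more practical parameters by Li et al. [7], Fu and Wang [8], and Bi and Deng [9]. The conditioning of the last construction is studied in [10]. Kyriazis and Petrushev [11] built stable wavelet-like bases with boundedly many shifts and dilates of one function in each element. Those bases use all dyadic scales and are not the shifts of one generator.

The objective of this paper is to find how far the bases of [1] can be improved by placing more neurons in the bell. The uniform grid, the single generator and the single hidden layer are retained. For fixed $\alpha>1$, $m\ge s+3$ and $\kappa>1$, it will be shown that as $N\to\infty$

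$$
\inf_{\kappa(\varphi)\le\kappa}E(\varphi,N)\asymp N^{-\alpha}(\ln_kN)^{\alpha-1},\qquad k=\left\lfloor\frac{m-2}{s+1}\right\rfloor, \tag{1}
$$

where $\varphi$ ranges over the square-integrable combinations of $m$ hyperbolic tangents. Every additional $s+1$ neurons therefore apply one more logarithm to the excess factor, and no finite number removes it.

The lower bound allows neurons to coalesce, to become arbitrarily steep, and to carry arbitrarily large coefficients. Its proof uses inequalities of the type found in Turán's power sum method [12]. The construction uses classical Richardson extrapolation; related linear combinations were applied to network operators by Costarelli and Vinti [13].

Section 2 will define the bells. Section 3 will express stability and accuracy in the frequency domain and state the inequalities behind the lower bound. Section 4 will give the construction and the lower bound, and Section 5 will combine them. Examples and conclusions follow in Sections 6 and 7. The proofs of the propositions are placed in the Appendix.

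## 2. Bell-Shaped Functions With Several Neurons

An *$m$-neuron bell* is a nonzero function in $L^2(\mathbf R)$ computed by a network with one hidden layer of at most $m$ hyperbolic tangents. It need not be positive or symmetric. Since $\tanh$ is odd and a bell vanishes at both infinities, every bell can be written as

$$
\varphi(x)=\frac12\sum_{j=1}^m c_j\tanh\frac{\pi(x-t_j)}{2a_j},\qquad a_j>0,\quad c_j,t_j\in\mathbf R,\quad \sum_jc_j=0 . \tag{2}
$$

The number $a_j$ is called the *width* of the neuron. Differentiation gives $\hat\varphi=-i\Phi$, where

$$
\Phi(\omega)=\frac{F(\omega)}{\omega},\qquad F(\omega)=\sum_{j}c_je^{-it_j\omega}g(a_j\omega). \tag{3}
$$

An expression of the form of Eq. (3) with at most $m$ terms and arbitrary complex $c_j$ will be called a *neuron sum*. Note that $g$ is an even Schwartz function, decreases on $[0,\infty)$, and satisfies $e^{-|u|}\le g(u)\le Ce^{-|u|/2}$.

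Up to translation and normalization, the two-neuron bell of [1] is

$$
\varphi_{T,a}(x)=\frac1{2T}\left(\tanh\frac{\pi x}{2a}-\tanh\frac{\pi(x-T)}{2a}\right),\qquad \hat\varphi_{T,a}(\omega)=b(T\omega)g(a\omega), \tag{4}
$$

where $b(u)=(1-e^{-iu})/(iu)$.

## 3. Stability and Accuracy of the Shift-Invariant Subspaces

Let $V_N(\varphi)$ be the closed span in $L^2(\mathbf R)$ of the functions $\varphi(Nx-n)$, $n\in\mathbf Z$. Since $\varphi$ may depend on $N$, this includes both methods of [1], with $N=\beta/\Delta$ in the notation used there. The condition number of the Gram matrix is

$$
\kappa(\varphi)=\frac{\max G}{\min G},\qquad G(\xi)=\sum_{n\in\mathbf Z}|\Phi(\xi+2\pi n)|^2 . \tag{5}
$$

With $\|f\|_{H^\alpha}^2=(2\pi)^{-1}\int(1+\omega^2)^\alpha|\hat f|^2d\omega$, accuracy is measured by

$$
E(\varphi,N)=\sup_{\|f\|_{H^\alpha}\le1}\ \inf_{f_a\in V_N(\varphi)}\|f-f_a\|_{L^2}. \tag{6}
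$$

Suppose that $\kappa(\varphi)<\infty$ and that $\hat f$ is supported in $[-\pi N,\pi N]$. The error formula of de Boor et al. [14], which is also Eq. (28) of [1], states that

$$
\operatorname{dist}(f,V_N(\varphi))^2=\frac1{2\pi}\int|\hat f(\omega)|^2\Lambda(\omega/N)^2d\omega,\qquad \Lambda^2=1-\frac{|\hat\varphi|^2}{G}. \tag{7}
$$

The error is thus governed by the aliases, that is, the values at $\xi+2\pi n$ with $n\ne0$. For any neuron sum, define

$$
Y(\xi)=\Big(\sum_{n\ge1}n^{-2}|F(\xi+2\pi n)|^2\Big)^{1/2},\qquad|\xi|\le\pi . \tag{8}
$$

If $\max G=1$ and $E(\varphi,N)\le KN^{-\alpha}$, then concentrating $\hat f$ near $\pm N\xi$ in Eq. (7) yields

$$
Y(\xi)\le3\pi K\,(N^{-1}+|\xi|)^\alpha . \tag{9}
$$

Two inequalities limit the ways in which Eq. (9) can be satisfied.

**Proposition 1.** *Consider a neuron sum with $\mu\le m$ terms and widths at most $A$, where $A\ge1$. There is a constant $C$, depending only on $m$, such that for $|\xi|\le\pi$ and $0<h\le1$,*

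$$
|F(\xi)|\le e^{CA}\,Y(\xi), \tag{10}
$$

$$
Y(\xi)\le e^{CA}\,h^{-(\mu-1)}\sup_{|\xi'|\le h}Y(\xi'). \tag{11}
$$

By Eq. (10), narrow neurons with small aliases must also be small near frequency zero, so wider neurons are needed there to maintain stability. By Eq. (11), a group of neurons needs at least $s+1$ members if its aliases are to vanish to order $\alpha$ without being negligible everywhere.

## 4. Approximation Properties of Stable Bells

### 4.1 Construction: Exponentially Separated Widths

Choose integers $\lambda\ge2$ and $1=T_0<T_1<\dots<T_q$, and widths $a_0\le\dots\le a_q$. Set

$$
\varphi=\sum_{p=0}^{q-1}\Big(\varphi_{T_p,a_p}-\sum_{l=0}^{s-2}\gamma_{p,l}\,\varphi_{\lambda^lT_{p+1},\,a_p}\Big)+\varphi_{T_q,a_q}. \tag{12}
$$

Here $\gamma_{p,l}$ are the values at $T_p$ of the Lagrange basis polynomials for the $s-1$ nodes $\lambda^lT_{p+1}$. The bells within one parenthesis share the neuron centered at zero. Hence Eq. (12) uses $q(s+1)+2$ neurons.

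With $a_p$ proportional to $T_p$, the $p$-th parenthesis supplies stability at frequencies between roughly $1/T_{p+1}$ and $1/T_p$. Its aliases are bounded by $CT_{p+1}^{\alpha-1}e^{-a_p}|\xi|^\alpha$. Therefore $T_{p+1}$ may be exponentially larger than $T_p$.

**Proposition 2.** *Let $\alpha>1$ and $\kappa>1$. There are constants $C,c>0$, depending only on $\alpha$ and $\kappa$, with the following property. Let $k\ge1$ be an integer, $U\ge1$, and $3\le N\le\exp_k(U)$. Then there is a bell with at most $k(s+1)+2$ neurons such that*

$$
\kappa(\varphi)\le\kappa,\qquad|\varphi(x)|\le Ce^{-c|x|/\ln N}, \tag{13}
$$

*and there is a linear map $f\mapsto f_a\in V_N(\varphi)$ such that*

$$
\|f-f_a\|_{H^\nu}\le C\,U^{\alpha-1}N^{-(\alpha-\nu)}\|f\|_{H^\alpha},\qquad0\le\nu\le\alpha . \tag{14}
$$

*A second bell with the same number of neurons satisfies Eq. (14) without the factor $U^{\alpha-1}$ and has $\kappa(\varphi)\le CU^{2\pi(\alpha-1)}$.*

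Note that one set of output weights approximates both the function and its derivatives, as was required in [1].

### 4.2 Lower Bound: Arbitrary Weights

**Proposition 3.** *Let $\alpha>1$, $m\ge s+3$, and $k=\lfloor(m-2)/(s+1)\rfloor$. Suppose that an $m$-neuron bell satisfies $\kappa(\varphi)\le\kappa$ and $E(\varphi,N)\le KN^{-\alpha}$, where $\kappa,K,N\ge1$. Then*

$$
N\le\exp_k\!\big((2\kappa)^{C}K^{1/(\alpha-1)}\big). \tag{15}
$$

*Here $C\le\exp_3(cm)$, and $c$ depends only on $\alpha$.*

## 5. Convergence of the Stable Network Approximation

The preceding bounds relate error, condition number and number of neurons. Holding any two fixed gives the growth of the third.

**Proposition 4.** *Let $\alpha>1$ and $N\to\infty$. In parts (a) and (b), fix $m\ge s+3$ and put $k=\lfloor(m-2)/(s+1)\rfloor$.*

*(a) For each fixed $\kappa>1$, Eq. (1) holds with constants depending only on $\alpha$, $m$ and $\kappa$.*

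*(b) For each sufficiently large fixed $K$, the infimum of $\kappa(\varphi)$ over $m$-neuron bells with $E(\varphi,N)\le KN^{-\alpha}$ lies between two fixed positive powers of $\ln_kN$.*

*(c) Fix $\kappa>1$ and a sufficiently large $K$. The least number $m(N)$ of neurons in a bell with $\kappa(\varphi)\le\kappa$ and $E(\varphi,N)\le KN^{-\alpha}$ satisfies*

$$
(s+1)\ln^*N-O(\ln^*\ln^*N)\le m(N)\le(s+1)\ln^*N+2 . \tag{16}
$$

In comparison with the second method of [1], $s+3$ neurons already reduce the factor $(\ln N)^\alpha$ to $(\ln N)^{\alpha-1}$. They also replace the growing condition number by one arbitrarily close to unity. By Eq. (13), the bell still decays on a scale of $O(\ln N)$ grid cells. Part (c) recovers the logarithm-free order of [6–9], here on the real line and with a nearly orthogonal basis of shifts.

## 6. Examples of the Network Approximation

For $\alpha=2$, Eq. (12) reduces to

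$$
\varphi=\sum_{p=0}^{q-1}\big(\varphi_{T_p,a_p}-\varphi_{T_{p+1},a_p}\big)+\varphi_{T_q,a_q},\qquad a_p=T_p/\lambda, \tag{17}
$$

with $T_q\asymp\ln N$, $T_{q-1}\asymp\ln\ln N$, and so on. Under any fixed bound $\kappa>1$, the best possible errors are as follows.

| Neurons per bell | Exact order of the error on $H^2$ |
|---|---|
| 5, 6, 7 | $N^{-2}\ln N$ |
| 8, 9, 10 | $N^{-2}\ln\ln N$ |
| 11, 12, 13 | $N^{-2}\ln\ln\ln N$ |

Next consider the exact tensor product $\varphi(x_1)\cdots\varphi(x_d)$, which the product network in Eq. (13) of [1] approximates. Its condition number is $\kappa(\varphi)^d$. In the $d$-dimensional form of Eq. (7), $\Lambda^2$ becomes $1-\prod_l(1-\Lambda(\xi_l)^2)$, which lies between $\max_l\Lambda(\xi_l)^2$ and $\sum_l\Lambda(\xi_l)^2$. The worst-case error on band-limited functions therefore changes by a factor between $1$ and $\sqrt d$. Frequencies outside the band add at most $(\pi N)^{-\alpha}$. Hence Eq. (1) also holds among these tensor products in each fixed dimension, with $N^d$ basis functions per unit volume.

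## 7. Conclusions

For uniformly stable shifts of one combination of boundedly many hyperbolic tangents, the optimal rate on $H^\alpha(\mathbf R)$, $\alpha>1$, cannot be attained. Once $m\ge s+3$, the unavoidable loss has the exact order $(\ln_kN)^{\alpha-1}$, with one logarithm for every $s+1$ neurons beyond the first two. Removing the loss takes $(s+1+o(1))\ln^*N$ neurons per basis function.

The exact order for $m<s+3$ has not been treated here. No lower bound is claimed for several generators, irregular grids, general deep networks, or other transfer functions.

## Appendix A

In the three lemmas and the proof of Proposition 1, $C$ denotes constants depending only on $m$. A *progression of step $\tau$* is a sequence $\omega_r=\omega_0+r\tau$, $r\in\mathbf Z$, with $\tau/2\le\omega_0\le2\tau$. The first lemma contains two inequalities of classical Turán type, proved here for completeness.

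**Lemma 1.** *(a) Let $u_r=\sum_{j=1}^\mu d_jz_j^r$, where $|z_j|=1$ and the $d_j$ belong to a complex normed space. Then*

$$
\|u_r\|\le(2|r|+2\mu)^{\mu-1}\max_{0\le l<\mu}\|u_l\|,\qquad r\in\mathbf Z . \tag{18}
$$

*(b) Let $Q(\omega)=\sum_{j=1}^\mu d_je^{-\zeta_j\omega}$ with $d_j,\zeta_j\in\mathbf C$, and call the numbers $\operatorname{Re}\zeta_j$ its rates. Suppose that $v,\gamma>0$ and that every rate differs from $v$ by at least $\gamma/\tau$. Let $Q_v$ be the sum of the terms with rate above $v$. On a progression of step $\tau$,*

$$
|Q_v(\omega_r)|\le\mu\coth^\mu(\gamma/2)\,e^{(\mu-r)v\tau}\max_{0\le l<\mu}|Q(\omega_l)|,\qquad r\ge0 . \tag{19}
$$

*Proof.* (a) For $r\ge0$, interpolate $z^r$ at the $z_j$ in Newton's form. The divided difference of order $l$ is a sum of $\binom rl$ monomials of modulus one. The coefficients of $\prod_{j\le l}(z-z_j)$ have absolute sum at most $2^l$. This gives the factor $\sum_{l<\mu}\binom rl2^l\le(1+2r)^{\mu-1}$. For negative indices, apply this bound to the reversed sequence $u_{\mu-1-r}$.

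(b) Write $u_r=e^{rv\tau}Q(\omega_r)=\sum d_j'z_j^r$, where $z_j=e^{(v-\zeta_j)\tau}$. The rational function $\mathcal R(z)=\sum d_j'/(1-z_jz)$ has Taylor coefficients $u_r$, and $\mathcal R(z)\prod(1-z_jz)$ is a polynomial of degree less than $\mu$. The coefficients of that polynomial thus have absolute sum at most $\mu\max_{l<\mu}|u_l|\prod(1+|z_j|)$. Since $(1+|z_j|)/\big|1-|z_j|\big|\le\coth(\gamma/2)$, one finds

$$
|\mathcal R(z)|\le\mu\coth^\mu(\gamma/2)\max_{0\le l<\mu}|u_l|,\qquad|z|=1 .
$$

For $r\ge0$, the $r$-th Fourier coefficient of $\mathcal R$ on this circle is $\sum_{|z_j|<1}d_j'z_j^r=e^{rv\tau}Q_v(\omega_r)$. □

The second lemma separates wide neurons from narrow ones.

**Lemma 2.** *Suppose that each width in a neuron sum is either at most $B/(4m)$ or at least $B$. Let $\Phi^>$ be the part with widths at least $B$. On a progression of step $\tau\ge1/B$, put $\varepsilon=\sup_{r\ge0}|\Phi(\omega_r)|$. Then*

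$$
|\Phi^>(\omega_r)|\le e^{CB\tau}e^{-rB\tau/2}\,\varepsilon,\qquad r\ge0 . \tag{20}
$$

*Proof.* Define

$$
D_1(\omega)=\prod_{a_j<B}\sinh(a_j\omega),\qquad D_2(\omega)=\prod_{a_j\ge B}(1-e^{-2a_j\omega}).
$$

Then $Q=D_1D_2\Phi$ is an exponential sum with at most $\mu=m2^m$ terms. Its part $D_1(\Phi-\Phi^>)$ has rates in $[-B/4,B/4]$, and all its other rates are at least $3B/4$. With $v=B/2$, it follows that

$$
\Phi^>=Q_v/D_1+(1-D_2)\Phi .
$$

Apply Eq. (19) with $\gamma=1/4$ to the first term. For $l<\mu$, one has $|Q(\omega_l)|\le D_1(\omega_\mu)\varepsilon$. The inequalities $u\le\sinh u\le ue^u$, $u\ge0$, give

$$
D_1(\omega_\mu)/D_1(\omega_r)\le(2\mu+1)^me^{(\mu+2)B\tau/4},\qquad r\ge0 .
$$

For the second term, use $0\le1-D_2(\omega_r)\le me^{-2B\omega_r}$. □

The third lemma resolves neurons of comparable width, even when they nearly coincide. Put $\Gamma=(4m)^m$, and let $\|\Psi\|$ denote the norm of $C^m[1,\Gamma]$.

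**Lemma 3.** *Suppose that all widths in a neuron sum are at least $a$. Let $I$ be a set of neurons with widths in $[a,\Gamma a]$, and suppose that every other width is at least twice the largest width in $I$. On a progression of step $\tau\ge1/a$, put $\varepsilon=\sup_{r\ge0}|\Phi(\omega_r)|$. Then for all $r\in\mathbf Z$ and $\Psi\in C^m[1,\Gamma]$,*

$$
\Big|\sum_{j\in I}c_je^{-it_j\omega_r}\Psi(a_j/a)\Big|\le e^{Ca\tau}(1+|r|)^m\,\frac{\varepsilon}{a}\,\|\Psi\| . \tag{21}
$$

*Proof.* Replacing $a_j,t_j,\omega$ by $a_j/a,t_j/a,a\omega$ divides $\Phi$ by $a$. One may therefore take $a=1$ and $\tau\ge1$.

*Clusters.* Put $W=2(m^2)!$, $V=m^2W$ and $\vartheta=1/(8mV)$. Order the widths increasingly. There are at most $m-1$ numbers $\ln(a_{j+1}/a_j)$, so for some $\eta\in\{\vartheta,\dots,\vartheta^m\}$ none lies in $(\vartheta\eta,\eta]$. Cut the list wherever $\ln(a_{j+1}/a_j)>\eta$. Since $\eta<\ln2$, the set $I$ is a union of the lowest resulting clusters.

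Let $J$ be the lowest cluster, let $a_*\in[1,\Gamma]$ be its least width, and put $\rho_j=a_j/a_*$. Then

$$
1\le\rho_j\le1+\frac{\eta}{4V}\quad(j\in J),\qquad\rho_j\ge1+\eta\quad(j\notin J). \tag{22}
$$

*Harmonics free of interference.* The numbers $1+lW$, $0\le l<m^2$, are odd and less than $V$. They are pairwise coprime, because a prime dividing two of them would divide $W$.

Say that $j\notin J$ *spoils* one of these numbers $p$ if $|p'\rho_j-p|<\eta$ for some positive integer $p'$. By Eq. (22), this forces $p'<p$. If $j$ spoiled two different numbers $p_1,p_2$, with corresponding integers $p_1',p_2'$, then

$$
|p_1p_2'-p_2p_1'|<2V\eta<1 .
$$

Thus $p_1p_2'=p_2p_1'$, and $p_1$ would divide $p_1'<p_1$, which is impossible. At most $m-1$ numbers are therefore spoiled. Consequently there are $m$ consecutive unspoiled numbers $p_*+lW$, $0\le l<m$.

*Extraction of a harmonic.* Let $Q=\Phi\prod_j(1-e^{-2Va_j\omega})$, so that $|Q|\le|\Phi|$ for $\omega>0$. The identity

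$$
\frac{1-e^{-2Vu}}{\sinh u}=2\sum_{0<p'<2V,\ p'\text{ odd}}e^{-p'u}
$$

shows that $Q$ is an exponential sum with at most $mV2^m$ terms. It consists of the terms $2c_ja_je^{-it_j\omega-p'a_j\omega}$ and of terms with rates at least $2Va_*$.

Let $p$ be unspoiled. In units of $a_*$, the only rates in $(p-\eta,p+\eta)$ are $p\rho_j$, $j\in J$, and these lie in $[p,p+\eta/4]$. Apply Eq. (19) with $v=(p\pm\eta/2)a_*$ and $\gamma=\eta/4$, and subtract the two sums $Q_v$. This gives

$$
\Big|\sum_{j\in J}c_ja_je^{-it_j\omega_r}e^{-(p_*+lW)a_j\omega_r}\Big|\le e^{C\tau}\varepsilon,\qquad0\le l,r<m . \tag{23}
$$

*Passage to a general $\Psi$.* Fix $0\le r<m$, so that $1/2\le\omega_r\le(m+1)\tau$. Put $y_j=e^{-Wa_j\omega_r}\in(0,1)$, and define $\chi$ by

$$
\chi(e^{-Wy\omega_r})=y^{-1}e^{p_*y\omega_r}\Psi(y),\qquad1\le y\le\Gamma .
$$

The derivatives of $\chi$ through order $m$ are bounded by $e^{C\tau}\|\Psi\|$. Its Newton interpolating polynomial at the nodes $y_j$, $j\in J$, has degree less than $m$. Since divided differences are bounded by derivatives, the coefficients of this polynomial have absolute sum at most $e^{C\tau}\|\Psi\|$, however close the nodes may be.

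Combining the sums in Eq. (23) with these coefficients proves Eq. (21) for the set $J$ and $0\le r<m$. Lemma 1(a), with $z_j=e^{-it_j\tau}$, extends it to all $r$.

*Removal of the cluster.* For $r\ge0$, the function $\Psi(y)=y/\sinh(y\omega_r)$ has $\|\Psi\|\le Ce^{-\omega_r/2}\le Ce^{-r/2}$. Hence the contribution of $J$ to $\Phi(\omega_r)$ is at most $e^{C\tau}\varepsilon$, uniformly in $r\ge0$. Subtract that contribution and repeat the argument with the next cluster. After at most $m$ steps, $I$ is exhausted. Summing over its clusters proves Eq. (21). □

**Proof of Proposition 1.** Separate the two occurrences of the frequency by defining

$$
F(\omega,\omega')=\sum_jc_je^{-it_j\omega}g(a_j\omega'),\qquad Z(\xi,\xi')^2=\sum_{n\ge0}\frac{|F(\xi+2\pi n,\xi'+2\pi n)|^2}{(1+n)^2}.
$$

Fix $\xi,\xi'\in[-\pi,\pi]$ and put $\varepsilon=Y(\xi)$. Then $|\Phi(\xi+2\pi n)|\le\varepsilon$ for $n\ge1$.

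Cut the ordered widths into bands wherever consecutive widths have ratio at least $4m$. For a band $I$ with least width $a$, take $L=\lceil1/a\rceil$ and $\tau=2\pi L$. Then $1\le a\tau\le4\pi A$. Use the progressions of step $\tau$ starting at $\xi+2\pi n_0$, $L\le n_0<2L$. On each, apply Lemma 2 with $B=a$, and then apply Lemma 3 to $\Phi^>$. Every $n\ge0$ equals $n_0+rL$ for some such $n_0$ and some $|r|\le1+an$. Thus

$$
\Big|\sum_{j\in I}c_je^{-it_j(\xi+2\pi n)}\Psi(a_j/a)\Big|\le e^{CA}(1+an)^m\,\frac\varepsilon a\,\|\Psi\|,\qquad n\ge0 . \tag{24}
$$

For $l\le m$, the function $\partial_y^l\,g(yu)$ is an even Schwartz function of $u$, uniformly for $1\le y\le\Gamma$. Hence

$$
|\partial_u\partial_y^l\,g(yu)|\le C|u|(1+|u|)^{-m-1}. \tag{25}
$$

First let $\omega=\xi+2\pi n$ with $0\le n\le m$, and take $\Psi(y)=g(ay\omega)-1$. Equation (25) gives $\|\Psi\|\le Ca^2$. Summing Eq. (24) over the bands yields

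$$
|F(\omega)-F(\omega,0)|\le e^{CA}\varepsilon .
$$

It follows that $|F(\xi+2\pi n,0)|\le e^{CA}\varepsilon$ for $1\le n\le m$. This sequence is a power sum in $n$ with bases of modulus one, so Lemma 1(a) extends the bound to $n=0$. The last display at $n=0$ now proves Eq. (10).

Next, for any $n\ge0$, take $\Psi(y)=g(ay(\xi'+2\pi n))-g(ay(\xi+2\pi n))$. By Eq. (25),

$$
\|\Psi\|\le Ca^2(1+n)(1+an)^{-m-1}.
$$

After division by $1+n$, the right side of Eq. (24) is at most $e^{CA}\varepsilon a/(1+an)$. Since $\sum_{n\ge0}a^2(1+an)^{-2}\le a^2+a$, summation over the bands and Eq. (10) give

$$
Z(\xi,\xi')\le Z(\xi,\xi)+e^{CA}\varepsilon\le e^{CA}Y(\xi). \tag{26}
$$

In particular, $Z(\xi,0)\le e^{CA}Y(\xi)$. For the converse, apply Eq. (26) at the pair $(0,\xi)$ to the neuron sum with coefficients $c_je^{-it_j\xi}$. This gives

$$
Y(\xi)\le2Z(\xi,\xi)\le e^{CA}Z(\xi,0).
$$

Finally, $Z(\xi,0)$ is the norm of $\sum_{j=1}^\mu e^{-it_j\xi}d_j$, where the vectors $d_j\in\ell^2$ do not depend on $\xi$. Put $r=\lceil\pi\mu/h\rceil$, and apply Lemma 1(a) to the values of this sum at the points $l\xi/r$. For $0\le l<\mu$ these points lie in $[-h,h]$. The factor in Eq. (18) is at most $(12\mu/h)^{\mu-1}$, which proves Eq. (11). □

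*Size of the constants.* The exponential sums above have at most $mV2^m=e^{O(m^3)}$ terms, and $1/\eta\le(8mV)^m=e^{O(m^4)}$. Cauchy's estimates bound the weighted derivatives of $g$ that were used by $e^{O(m^3)}$. Each iteration has at most $m$ steps. All the constants $C$ may therefore be taken at most $\exp_2(O(m^4))$, and hence at most $\exp_3(cm)$ with $c$ absolute.

**Proof of Proposition 2.** The integer $\lambda$ will depend only on $\alpha$ and $\kappa$. Constants denoted by $C_s$ are independent of $\lambda$.

*Choice of scales.* Put $M=2\lambda\alpha$. Choose $T_*\ge3$ so that $\lceil M\ln x\rceil\le x/2$ for $x>T_*$. Define $S_0=N$ and $S_{l+1}=\lceil M\ln S_l\rceil$, stopping at the first index $q$ for which $S_q\le T_*$ or $q=k$. Set

$$
T_0=1,\qquad T_p=S_{q+1-p}\quad(1\le p\le q+1),\qquad a_p=T_p/\lambda\quad(1\le p\le q).
$$

Then $T_{p+1}\ge2T_p$ and $T_{q+1}=N$. If $M'\ge1$ satisfies $M'\ge1+M+M\ln M'$, induction gives $S_l\le M'\exp_{k-l}(U)$. Thus $T_1\le CU$.

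Define $\varphi$ by Eq. (12), with $a_0\in[1/\lambda,T_1/\lambda]$ to be selected. All lengths and widths that occur are $O(\ln N)$, and

$$
0\le\varphi_{T,a}(x)\le T^{-1}e^{-\pi\operatorname{dist}(x,[0,T])/a}.
$$

Also, with $z=T_p/T_{p+1}\in[0,1]$,

$$
\sum_l\gamma_{p,l}=1,\qquad|\gamma_{p,l}|=\prod_{l'\ne l}\frac{|z-\lambda^{l'}|}{|\lambda^l-\lambda^{l'}|}\le2^s\lambda^{-l}. \tag{27}
$$

Since $\sum_p1/T_p\le2$, the decay bound in Eq. (13) follows.

*Stability.* Regrouping Eq. (12) gives

$$
\begin{aligned}
\hat\varphi(\omega)=b(\omega)g(a_0\omega)+\sum_{p=1}^q\Big[&\,b(T_p\omega)\big(g(a_p\omega)-g(a_{p-1}\omega)\big)\\
&+g(a_{p-1}\omega)\sum_{l=1}^{s-2}\gamma_{p-1,l}\big(b(T_p\omega)-b(\lambda^lT_p\omega)\big)\Big].
\end{aligned}
$$

Put $u=T_p|\omega|$. One has

$$
|b(u)|\le\min(1,2/u),\qquad|b(u)-b(\lambda^lu)|\le\min(\lambda^lu,\,2,\,4/u),
$$

$$
0\le g(a_{p-1}\omega)-g(a_p\omega)\le g(a_{p-1}\omega)\big(1-g(a_p\omega)\big)\le g(a_0\omega)\min(1,u/\lambda).
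$$

With Eq. (27), these bound the $p$-th bracket by $C_s\lambda^{-1/4}g(a_0\omega)\min(u^{1/4},u^{-3/4})$. Since the $T_p$ at least double, summation yields

$$
\hat\varphi(\omega)=g(a_0\omega)\big(b(\omega)+\varrho(\omega)\big),\qquad|\varrho(\omega)|\le C_s\lambda^{-1/4}(1+|\omega|)^{-3/4}, \tag{28}
$$

uniformly in $q$.

When $a_0=1/\lambda$, the difference $\hat\varphi-b$ obeys a bound of the same form as $\varrho$. Since $\sum_n|b(\xi+2\pi n)|^2=1$, it follows that $|\sqrt G-1|\le C_s\lambda^{-1/4}$. Fix $\lambda$ so large that this gives $\kappa(\varphi)\le\kappa$, and also $|b+\varrho|\ge1/2$ on $[-\pi,\pi]$. For general $a_0$, Eq. (28) then gives $\kappa(\varphi)\le Ce^{2\pi a_0}$.

*Aliases.* Let $R_p(\omega)=b(T_p\omega)-\sum_l\gamma_{p,l}\,b(\lambda^lT_{p+1}\omega)$. The Lagrange weights cancel its Taylor terms through degree $s-2$. Hence

$$
|R_p(\xi)|\le C\min\big(1,|T_{p+1}\xi|^{s-1}\big)\le C|T_{p+1}\xi|^{\alpha-1}.
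$$

All the lengths are integers, so $\omega R_p(\omega)$ and $\omega b(T_q\omega)$ are $2\pi$-periodic. For $|\xi|\le1$ and $n\ne0$, it follows that

$$
|R_p(\xi+2\pi n)|\le CT_{p+1}^{\alpha-1}|\xi|^\alpha,\qquad|b(T_q(\xi+2\pi n))|\le|\xi|\le N^{\alpha-1}(N^{-1}+|\xi|)^\alpha .
$$

Moreover, $g(a_p(\xi+2\pi n))/g(a_0\xi)\le Ce^{-a_p|n|}$ and $a_p\ge1/\lambda$. Therefore

$$
\left|\frac{\hat\varphi(\xi+2\pi n)}{\hat\varphi(\xi)}\right|\le C\,\Sigma\,e^{-|n|/\lambda}(N^{-1}+|\xi|)^\alpha,\qquad\Sigma=\sum_{p=0}^qT_{p+1}^{\alpha-1}e^{-a_p}. \tag{29}
$$

For $p\ge1$, the inequality $T_p\ge M\ln T_{p+1}$ bounds the $p$-th summand by $e^{-T_p/(2\lambda)}$. Thus $\Sigma\le T_1^{\alpha-1}e^{-a_0}+C$.

*The approximation.* Define

$$
\hat f_a(N(\xi+2\pi n))=\hat f(N\xi)\,\frac{\hat\varphi(\xi+2\pi n)}{\hat\varphi(\xi)},\qquad|\xi|\le1,\quad n\in\mathbf Z,
$$

and let $\hat f_a=0$ elsewhere. This is $\hat\varphi(\omega/N)$ times a locally square-integrable function of period $2\pi N$, so $f_a\in V_N(\varphi)$. The error consists of the part of $f$ with $|\omega|>N$ and the terms with $n\ne0$. By Eq. (29), its $H^\nu$ norm is at most $C(1+\Sigma)N^{\nu-\alpha}\|f\|_{H^\alpha}$.

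The choice $a_0=1/\lambda$ gives the first bell. For the second, choose

$$
a_0=\min\big(T_1/\lambda,\ 1/\lambda+(\alpha-1)\ln T_1\big).
$$

Then $\Sigma\le C$ and $\kappa(\varphi)\le CT_1^{2\pi(\alpha-1)}\le CU^{2\pi(\alpha-1)}$. □

**Proof of Proposition 3.** Constants now depend on $m$ and $\alpha$. They are formed from those of Proposition 1 and Lemma 2, from $\Gamma$, and from constants depending on $\alpha$, by a fixed number of sums and products. They therefore remain at most $\exp_3(cm)$.

Normalize $\varphi$ so that $1/\kappa\le G\le1$. In particular, $|\Phi|\le1$. Put

$$
\sigma=\alpha-s+1,\qquad U=K^{1/(\alpha-1)},\qquad\Theta=(2\kappa)^{C_*}U,
$$

where $C_*$ is a sufficiently large constant. Note that $0<\sigma\le\min(1,\alpha-1)$. Since $k\ge1$, Eq. (15) holds if $\ln N\le\Theta$. Assume that $\ln N>\Theta$. Then $m,\kappa,U\le\ln N$, and $N$ is so large that the fixed powers of $\ln N$ occurring below are less than $N^{\sigma/4}$.

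*Step 1: groups.* Order the numbers $\max(a_j,1)$, and cut the list wherever consecutive values have ratio at least $4m$. For each resulting group $J$, let $B_J\ge1$ be its least value. Its widths are at most $\Gamma B_J/(4m)$. A subscript $J$ will denote the quantities formed from this group alone.

Apply Lemma 2 with $\tau=2\pi$ and $\omega_0=\xi+2\pi$ on each side of $J$. Above $J$, take $B=4m\max_{j\in J}\max(a_j,1)\le\Gamma B_J$. Below $J$, unless it is the first group, take $B=B_J$. Subtraction gives $Y_J(\xi)\le e^{CB_J}Y(\xi)$.

Equations (9)–(11), with $h=1/N$, now provide a constant $C_0\ge1$ such that for $|\xi|\le\pi$,

$$
|F_J(\xi)|+Y_J(\xi)\le e^{C_0B_J}K(N^{-1}+|\xi|)^\alpha\qquad\text{for every }J, \tag{30}
$$

$$
|F_J(\xi)|+Y_J(\xi)\le e^{C_0B_J}KN^{-\sigma}\qquad\text{if }|J|\le s . \tag{31}
$$

Because the coefficients are real, $F_J(-\omega)=\overline{F_J(\omega)}$. Thus

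$$
\sqrt{G_J(\xi)}\le|F_J(\xi)|/\xi+Y_J(\xi)+Y_J(-\xi),\qquad0<\xi\le\pi . \tag{32}
$$

Put $H=\sigma\ln N/(4C_0)$, so that $1\le H\le\ln N$. Call a group *low* if $B_J\le H$, and *high* otherwise. Every low group satisfies $e^{C_0B_J}\le N^{\sigma/4}$.

*Step 2: the high groups contain at least two neurons.* Suppose that they contain at most one. Since $0<g\le1$ and $F(0)=0$,

$$
|F_{\rm high}(1/N)|\le|F_{\rm high}(0)|=|F_{\rm low}(0)| .
$$

Equation (30) then gives $|\Phi(1/N)|\le2^{\alpha+1}mKN^{\sigma/4+1-\alpha}$. Together with Eq. (9), this implies $\sqrt{G(1/N)}\le N^{-\sigma/2}$. That contradicts $G\ge1/\kappa\ge1/\ln N$.

*Step 3: removal of small groups.* Let $\Phi_0$ be the sum of the low groups having at most $s$ neurons, and let $G_0$ be the corresponding sum in Eq. (5). Equations (31) and (32) give

$$
\sqrt{G_0(\xi)}\le\frac1{4\sqrt\kappa}\quad(1/H\le\xi\le\pi),\qquad|\Phi_0(\omega)|\le1\quad(\omega\ge1/H). \tag{33}
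$$

For $\omega\ge\pi$, the second bound uses $|\Phi_J(\xi+2\pi n)|\le Y_J(\xi)$, $n\ge1$.

Let $q$ be the number of the other low groups. Each has at least $s+1$ neurons, so Step 2 gives $q\le k$. Denote their least values by $B_1<\dots<B_q$, and put $B_{q+1}=H$.

*Step 4: each group gains at most one exponential.* Let $R=C_1+\ln\kappa$, where $C_1>1$ is fixed below. Let $1\le p\le q+1$. Suppose that $B_p\ge R$ and, if $p\ge2$, that $B_p\ge\Gamma B_{p-1}$.

The sum $\Phi-\Phi_0$ consists of the first $p-1$ remaining groups, whose widths are at most $B_p/(4m)$, and a part $\Phi^>$ whose widths are at least $B_p$. By Eq. (33), this sum is bounded by $2$ for $\omega\ge1/B_p$. Apply Lemma 2 with $\tau=1/B_p$ and all $\omega_0\in[\tau,2\tau]$. By this and conjugate symmetry,

$$
|\Phi^>(\omega)|\le e^Ce^{-B_p|\omega|/2},\qquad|\omega|\ge1/B_p .
$$

Take $\xi=R/B_p\in[1/H,1]$. Since $|\xi+2\pi n|\ge\xi+|n|$, a suitable choice of $C_1$ gives $\sqrt{G^>(\xi)}\le1/(4\sqrt\kappa)$. But $\sqrt{G(\xi)}\ge1/\sqrt\kappa$. By Eq. (33) and the triangle inequality, the values $\sqrt{G_J(\xi)}$ of the first $p-1$ remaining groups must sum to at least $1/(2\sqrt\kappa)$.

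This is impossible for $p=1$. For $p\ge2$, Eqs. (30) and (32) yield

$$
\frac1{2\sqrt\kappa}\le e^{CB_{p-1}}K\,(R/B_p)^{\alpha-1}.
$$

Including the excluded cases $B_p<R$ and $B_p<\Gamma B_{p-1}$, one obtains a constant $C_2\ge4C_0/\sigma$ such that

$$
B_1\le C_1+\ln\kappa,\qquad B_p\le(2\kappa)^{C_2}U\,e^{C_2B_{p-1}}\quad(2\le p\le q+1). \tag{34}
$$

*Step 5: iteration.* The constants $C_0,C_1,C_2$ do not depend on $C_*$. Also, $\ln N\le C_2B_{q+1}$. If $q=0$, Eq. (34) contradicts $\ln N>\Theta$ when $C_*$ is large. Hence $q\ge1$, and for large $C_*$ Eq. (34) gives

$$
2C_2B_2\le\Theta,\qquad2C_2(2\kappa)^{C_2}U\le\Theta .
$$

Suppose that $2\le p\le q$ and $2C_2B_p\le x$, where $x\ge\Theta$. Then

$$
2C_2B_{p+1}\le\Theta e^{x/2}\le e^x .
$$

By induction, $\ln N\le2C_2B_{q+1}\le\exp_{q-1}(\Theta)\le\exp_{k-1}(\Theta)$. This is Eq. (15). □

**Proof of Proposition 4.** The upper bounds in (a) and (b) follow from the two bells of Proposition 2 with $U=\ln_kN$. For large $N$, Eq. (15) can be written as

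$$
(2\kappa)^CK^{1/(\alpha-1)}\ge\ln_kN .
$$

Taking $K=\max(1,N^\alpha E(\varphi,N))$ gives the lower bound in (a). Taking $\kappa=\kappa(\varphi)$ gives the lower bound in (b).

For (c), Proposition 2 with $U=1$ and $k=\ln^*N$ gives the upper bound. For the lower bound, apply Proposition 3 with $m=\max(m(N),s+3)$. Since $\kappa$ and $K$ are fixed, $N\le\exp_{k+4}(c'm)$, where $k=\lfloor(m-2)/(s+1)\rfloor$ and $c'$ is independent of $N$. Thus

$$
\ln^*N\le\frac{m}{s+1}+\ln^*m+O(1).
$$

The upper bound on $m(N)$ gives $\ln^*m\le\ln^*\ln^*N+O(1)$, and Eq. (16) follows. □
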